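# First Passage Times of Subthreshold Gaussian Processes: How Far the Hertz Approximation Can Underestimate Escape

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hertz approximation for first passage times treats the upcrossings of a threshold as independent events. We determine how much faster than this prediction a Gaussian process can escape. Let the process have continuous paths, and let its mean stay at least $u>0$ standard deviations below the threshold. Then the integrated escape rate exceeds the mean number of excursions at most by the factor $1+C(u^2+u^{-1})e^{-u^2/2}$, with an absolute constant $C$. This holds at all times and needs neither stationarity nor decay of correlations. Smooth stationary examples show that, for every $u$, the correction is optimal up to the value of $C$.

## Introduction

The first passage time (FPT) of a random process $x(t)$ over a level $x_b$ is the moment at which $x(t)$ first exceeds $x_b$. It describes the firing of a neuron as well as the failure of a vibrating structure. If the probability of survival up to time $T$ is written as $e^{-S(T)}$, the FPT density is $S'(T)e^{-S(T)}$. For non-Markovian processes $S$ is rarely known, whereas the density $n_1(t)$ of upcrossings follows from Rice's formula [2].

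Verechtchaguina, Sokolov and Schimansky-Geier [1], following Stratonovich [3], expand $S$ in the correlation functions of the upcrossings. The first term is the Hertz (or Poisson) approximation
$$S(T)\approx\int_0^T n_1(t)\,dt .\tag{1}$$
It identifies the long-time escape rate $\kappa$ with the stationary Rice frequency $n_0$, and is proposed for relaxation times much shorter than $1/n_0$. Their next approximation gives $\kappa=n_0(1+\frac12n_0\tau_{cor})$, and for a noisy oscillator they find corrections of both signs.

Escape can be arbitrarily slower than eq. (1) predicts, because upcrossings may cluster [4]. For a sinusoid with Gaussian coefficients, $S$ even stays bounded. Our question is how much *faster* it can be.

The elementary bound $e^{-S}\ge1-\int n_1dt$, valid for a start below the threshold, is empty once one upcrossing is expected. The classical Poisson limit theorem [5] and the error estimates for Rice's formula [6,7] concern a fixed process whose threshold tends to infinity. Existence and continuity of stationary escape rates are studied in ref. [8].

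Bounds that hold for every covariance come from Royen's Gaussian correlation inequality [9] and its centred and tilted extensions [10,11]. Mulgund [12] used the centred form to bound the maximum of finitely many Gaussian variables. Such bounds depend on the number of variables, and degenerate when a time grid is refined. One can instead apply the correlation inequalities to blocks of time. This counts twice every excursion that straddles two blocks, and gives a relative error of roughly $e^{-u^2/4}$ for a threshold $u$ standard deviations above the mean.

We show that the true worst case has order $u^2e^{-u^2/2}$ for high thresholds and $1/u$ for low ones. To our knowledge, no bound uniform over Gaussian processes, with a factor tending to one, has been stated before. We first formulate the results and prove an estimate on the duration of excursions. We then use it to decouple blocks without double counting. Finally we construct processes that attain the bound.

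## Level crossings and survival probability

Let $x(t)$, $0\le t\le T$, be a Gaussian process with continuous paths. An *excursion* is a connected component of $\{t:x(t)>x_b\}$. Let $H(T)$ be the mean number of excursions, and $e^{-S(T)}$ the probability that there is none. Whenever Rice's formula applies,
$$H(T)=P(x(0)>x_b)+\int_0^Tn_1(t)\,dt .$$
After a reset below the threshold, $H$ is therefore the right side of eq. (1). Our only further assumption is that, for some $u>0$,
$$x_b-\mathsf E\,x(t)\ \ge\ u\sqrt{\operatorname{Var}x(t)}\qquad\text{for all }t.\tag{2}$$
Put $\varepsilon(u)=(u^2+u^{-1})e^{-u^2/2}$. Throughout, $C$ and $c$ are positive absolute constants which may change from line to line.

**Theorem 1.** *Every Gaussian process with continuous paths that satisfies eq. (2) obeys*
$$S(T)\le[1+C\varepsilon(u)]\,H(T).$$

**Theorem 2.** *For every $u>0$ there are a smooth stationary Gaussian process and a threshold satisfying eq. (2), with Rice frequency $n_0>0$, such that*
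$$\kappa:=\liminf_{T\to\infty}S(T)/T\ \ge\ [1+c\,\varepsilon(u)]\,n_0 .$$

We begin by reducing Theorem 1 to finite dimension. By continuity, the survival probability is a limit of survival probabilities on finite time grids. On a grid, each event $x(t_i)>x_b$ can be written as $y_i\cdot X>1$. Here $X$ is a standard Gaussian vector in some $\mathbb R^d$, $d\ge3$, and $|y_i|\le1/u$ by eq. (2).

Prepend the point $0$ and join the points $y_i$ by segments. The excursions of the resulting process correspond to runs of exceedances on the grid, so their number is at most the original one. It therefore suffices to treat
$$x(t)=y_t\cdot X,\qquad x_b=1,\qquad |y_t|\le1/u,$$
where $y_t$ is a polygon starting at $0$.

Let $A_t=\{y_t\cdot X>1\}$. If $y_t\ne0$, this is $\{e_t\cdot X>u_t\}$ with $e_t=y_t/|y_t|$ and $u_t=1/|y_t|\ge u$. For an interval $I=[s,w]$ define
$$B_I=\bigcup_{t\in I}A_t,\qquad K_I=\mathbb R^d\setminus B_I,\qquad Q_I=\bigcap_{t\in I}A_t .$$
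The mean number $\lambda_I$ of upcrossings in $I$ will be called its *mass*. It is additive, and continuous in the endpoints. With $N_I$ the number of excursions of the process restricted to $I$, put
$$h_I=\mathsf EN_I=P(A_s)+\lambda_I,\qquad \sigma_I=\mathsf E(N_I-1)^+=h_I-P(B_I).$$
Since $(N_I-1)^+$ counts the pauses between excursions inside $I$, the quantity $\sigma$ is superadditive over non-overlapping intervals.

Let $\phi$ and $\Psi$ be the standard normal density and upper tail. If the curve $e_t$, $t\in I$, has length $L_I$, Rice's formula gives
$$P\Big(\max_{t\in I}e_t\cdot X>v\Big)\le\Psi(v)+\frac{L_I}{2\pi}e^{-v^2/2}.\tag{3}$$

Until low thresholds are discussed, we assume $u\ge u_0$ with $u_0$ a large absolute constant. We write $q=e^{-u^2/2}$, so that $P(A_t)\le q/u$. If $\Pi$ is an orthogonal projection of rank three and $|z|\le2u$, a lower bound on the Gaussian density gives
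$$P\big(|\Pi(X-z)|<1/u\big)\ge cu^{-3}e^{-|z|^2/2}.\tag{4}$$

## Duration of excursions

An excursion is unlikely to cover an interval of mass $Cq$, unless repeated excursions in that interval are about as likely.

**Lemma 1.** *There is an absolute constant $C_0\ge1$ such that, with $g=C_0q$, every interval $G$ of mass at least $g$ satisfies*
$$P(Q_G)\le q^2+\sigma_G .$$

*Proof.* Suppose that $P(Q_G)>q^2+\sigma_G$. We show that $P(B_G)\le Cq$. Since $\sigma_G<P(Q_G)\le q$, this gives $\lambda_G\le P(B_G)+\sigma_G\le Cq$, which proves the lemma.

For $I\subset G$ let $R_I\theta_I$, with $|\theta_I|=1$, be the point of $\overline{Q_I}$ nearest to the origin. Put $R=R_G$, so that $u\le R_I\le R$. The convex set $Q_G$ lies in a half-space at distance $R$ from the origin. Hence
$$\Psi(R)>q^2+\sigma_G,\qquad\text{and so}\qquad R^2\le2u^2.\tag{5}$$

*Step 1: a bound on lengths.* We claim that
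$$L_I\le C(R_I-u+1/u)\qquad\text{for all } I\subset G.\tag{6}$$
Write $X=\xi\theta_I+W$ and $y_t=(\theta_I-c_t)/m_t$, with $W$ and $c_t$ orthogonal to $\theta_I$. Then $A_t=\{\xi>k_t\}$, where $k_t=m_t+c_t\cdot W$. From $R_I\theta_I\cdot y_t\ge1$ and $|y_t|\le1/u$ we get
$$u\le m_t\le R_I,\qquad |c_t|\le\rho:=(R_I^2/u^2-1)^{1/2}\le\min(1,\ R_I-u+1/u).$$
Thus $k_t$ lies in $\Lambda=[u-\rho,R_I]$ with probability at least $1/3$.

Almost surely the equation $k_t=\xi$ has at most $2+2(N_I-1)^+$ solutions in $I$. Integrate this number over $\xi\in\Lambda$ with Lebesgue measure, and average over $W$. Since $\phi\ge\phi(R)$ on $\Lambda$, eq. (5) gives
$$\int_I\mathsf E\big[|\dot k_t|;\,k_t\in\Lambda\big]dt\le2|\Lambda|+\frac{2\sigma_I}{\phi(R)}\le2|\Lambda|+\frac2u .$$
The variable $\dot k_t$ is Gaussian with standard deviation $|\dot c_t|$, so $P(|\dot k_t|<|\dot c_t|/5)<1/6$. The integrand is therefore at least $|\dot c_t|/30$. As $|\dot e_t|\le|\dot c_t|$, eq. (6) follows.

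If $R\le u+1$, eqs. (3) and (6) finish the proof. We may thus assume that
$$\beta:=1-u^2/R^2\in[1/u,\,1/2].$$
Put $v_j=u+j/u$. Fix an integer $1\le j\le\lceil\ln u\rceil$, and let
$$T_j=\{t\in G:u_t\le v_j\},\qquad \eta=3j/u^2 .$$

*Step 2: the curve cannot dip.* Let $s<w$ belong to $T_j$. Let $\omega$ be a unit vector with $\omega\cdot e_s=\omega\cdot e_w=m>0$ and $m^2\ge1-7\beta/8$. We claim that
$$\omega\cdot e_t\ge m-\eta\quad(s\le t\le w),\qquad R_{[s,w]}\le\frac{u}{m(1-\eta)} .\tag{7}$$
This is a non-smooth counterpart of the critical radius used in ref. [7].

The point $z=v_{j+1}\omega/m$ satisfies
$$|z|^2\le R^2-u^2\beta/8+Cj\le R^2-u/10 .$$
Suppose that $e_t\cdot z\le u_t-1/u$ for some $t\in[s,w]$. Choose $\Pi$ with range containing $e_s,e_t,e_w$. The event in eq. (4) then lies in $(A_s\cap A_w)\setminus A_t$, where there are at least two excursions. Hence $\sigma_G\ge cu^{-3}e^{u/20}e^{-R^2/2}$, contrary to eq. (5). Therefore $e_t\cdot z>u_t(1-u^{-2})$ on $[s,w]$, which gives both parts of eq. (7).

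*Step 3: bisection.* Let $s<t<w$, with $s,w\in T_j$ and $D=|e_s-e_w|^2\le3\beta$. Let $D'$ be the smaller of $|e_t-e_s|^2$ and $|e_t-e_w|^2$. In suitable orthonormal coordinates,
$$e_s,e_w=(\alpha,\pm\sqrt D/2,0),\qquad e_t=(a_1,a_2,a_3),$$
with $\alpha=\sqrt{1-D/4}$ and $a_3\ge0$. Apply eq. (7) with $\omega=(1,0,0)$ and with $\omega=(\sqrt{1-\beta/8},\,0,\,-\sqrt{\beta/8})$. We obtain
$$a_1\ge\alpha-\eta,\qquad \sqrt{\beta/8}\;a_3\le D/4+\eta .$$
It follows that $|a_1-\alpha|\le D/4+\eta$ and $a_2^2\le D/4+2\eta$. Now $D'\le2-2\alpha a_1$, and also $D'=(a_1-\alpha)^2+(|a_2|-\sqrt D/2)^2+a_3^2$. Since $\eta\le\beta$, these give
$$D'\le\frac D2+2\eta,\qquad D'\le\frac D4\Big(1+\frac{5D}\beta\Big)+20\eta .\tag{8}$$

Choose $n=2^M$ with $u\le n<2u$, and consider any times $t_0<\dots<t_{2n}$ in $T_j$. Because $e_t\cdot\theta_G\ge u/R$, the sum of the vectors $e_{t_0},e_{t_n},e_{t_{2n}}$ has squared norm at least $9(1-\beta)$. Two of them thus have squared distance $D_0\le3\beta$.

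Bisect the range of indices between these two repeatedly, always keeping the half with the closer endpoints. After $M$ or $M+1$ steps we reach consecutive indices. By the first inequality (8), the successive squared distances obey $D_k\le3\beta$ and $D_k\le3\beta2^{-k}+4\eta$. Since $M\eta\le\beta$, we have $\sum_kD_k/\beta\le C$. The second inequality (8) then bounds the last squared distance by $C(4^{-M}+\eta)$. Thus, for an absolute constant $C_1$, some consecutive pair satisfies
$$|e_{t_i}-e_{t_{i+1}}|^2<C_1\eta .$$

*Step 4: covering.* If $T_j$ is nonempty, start at its first point. Move repeatedly to the first later time in $T_j$ whose vector is at squared distance at least $C_1\eta$ from the current one. By Step 3, at most $4u$ times are selected.

Hence $T_j$ is covered by at most $4u$ intervals, possibly single points, whose endpoints lie in $T_j$ and have $D\le C_1\eta$. On each of them eq. (7) gives $R_I\le u+Cj/u$, and eq. (6) gives $L_I\le Cj/u$. By eq. (3), the union of the $A_t$ with $v_{j-1}\le u_t\le v_j$ has probability at most $Cje^{-j}q$.

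The remaining times have $u_t\ge u+(\ln u)/u$. Since $L_G\le Cu$ by eq. (6), they contribute at most $Cq$. Summing over $j$ gives $P(B_G)\le Cq$. ∎

## Decoupling bounds for the survival probability

For a closed convex set $K$ containing a neighbourhood of the origin, define
$$J(K)=-\ln\min_{a\in\mathbb R^d}\mathsf E\big[e^{a\cdot X};K\big].$$
The minimum is attained, $J(\mathbb R^d)=0$, and $-\ln P(K)\le J(K)$.

**Lemma 2.** *For any two such sets, $J(K\cap\tilde K)\le J(K)+J(\tilde K)$.*

This is a form of the centred and tilted correlation inequalities [10,11], and we do not claim it as new. Centring by exponential tilts and the doubling argument below appear in ref. [12]; see also ref. [13].

*Proof.* Let $a$ be the minimiser for $K$, and $f=e^{J(K)+a\cdot X}1_K$. Relative to $P$, this is a log-concave probability density with mean zero. Define $\tilde f$ in the same way. It suffices to show that $\mathsf E[f\tilde fe^{b\cdot X}]\ge1$ for every vector $b$.

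Royen's inequality [9] states that $\mathsf E[F\tilde F]\ge\mathsf EF\,\mathsf E\tilde F$ for even log-concave functions of a centred Gaussian vector. For fixed $z$, the function
$$F_z(w)=f\Big(\frac{z+w}{\sqrt2}\Big)f\Big(\frac{z-w}{\sqrt2}\Big)$$
is even and log-concave. Its Gaussian average $f_1(z)$ is log-concave by Prékopa's theorem on marginals. It is the relative density of the normalised sum of two independent samples from $f$. Rotation invariance and Royen's inequality give
$$\big(\mathsf E[f\tilde fe^{b\cdot X}]\big)^2\ge\mathsf E\big[f_1\tilde f_1e^{\sqrt2\,b\cdot X}\big].$$
After $k$ iterations, with $n=2^k$, the $n$-th power of the original expectation is at least $\mathsf E[f_k\tilde f_ke^{\sqrt n\,b\cdot X}]$.

For independent, identically distributed centred vectors with bounded density and finite covariance, the densities of the normalised sums converge uniformly to a Gaussian density [14]. So $f_k$ and $\tilde f_k$ are bounded away from zero on the unit ball, uniformly for large $k$. The last expectation is thus at least a fixed multiple of $e^{-\sqrt n|b|}$. Take $n$-th roots and let $k\to\infty$. ∎

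### Splitting an interval

Consider intervals with $g\le\lambda_I\le u^{-3}$, and define
$$\Delta_I=J(K_I)-h_I,\qquad \mu_I=\lambda_I+\max_{|\theta|=1}\mathsf E\big[|\theta\cdot X|;B_I\big].$$
We have $P(B_I)\le2\lambda_I$. Splitting the expectation at $|\theta\cdot X|=2u$ gives $\mu_I\le7u\lambda_I$.

**Lemma 3.** *These intervals satisfy*
$$\Delta_I\le C\mu_I^2-\sigma_I .\tag{9}$$
*If $\Delta_I>0$ and $\lambda_I>3g$, then $I$ splits into consecutive intervals $I_-,G,I_+$, with $\lambda_G=g$ and $\lambda_{I_\pm}\ge\lambda_I/3$, such that*
$$\Delta_I\le\Delta_{I_-}+\Delta_{I_+}+Cg\mu_I^2/\lambda_I .\tag{10}$$

*Proof.* Drop the index $I$ on $\lambda$ and $\mu$. For $\xi=\theta\cdot X$ with $|\theta|=1$, and any event $F$, splitting at $|\xi|=2u$ gives
$$\mathsf E\big[|\xi|e^{|\xi|/u};F\big]\le8\,\mathsf E[|\xi|;F]+q^2 .$$
For $0\le s\le1/u$, the derivative of $\mathsf E[e^{s\xi};K_I]=e^{s^2/2}-\mathsf E[e^{s\xi};B_I]$ is therefore at least $s-8\mu$. Since $8\mu<1/u$, convexity shows that the minimiser $a$ for $K_I$ has $|a|\le8\mu$.

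Let $\xi$ now be the coordinate along $a$. For convex $K'\supset K_I$ and $F=K'\setminus K_I$, testing $K'$ with $a$ yields
$$e^{-J(K')}-e^{-J(K_I)}\le\mathsf E[e^{a\cdot X};F]\le P(F)+C\mu\big(\mathsf E[|\xi|;F]+q^2\big).$$
For $K'=\mathbb R^d$ this gives $J(K_I)\le P(B_I)+C\mu^2\le3\lambda$, and hence eq. (9). For general $K'$, multiplication by $e^{J(K_I)}$ gives
$$J(K_I)-J(K')\le(1+C\lambda)P(F)+C\mu\big(\mathsf E[|\xi|;F]+q^2\big).\tag{11}$$

The middle third of $I$, measured by mass, contains at least $\lambda/(6g)$ non-overlapping intervals $G$ of mass $g$. For each of them take $K'=K_{I_-}\cap K_{I_+}$. The corresponding event $F_G$ says that excursions occur in $I$ and that all of them lie strictly inside $G$. These events are disjoint subsets of $B_I$. Moreover $\sum_G\sigma_G\le\sigma_I\le C\mu^2$, by eq. (9) and $\Delta_I>0$. So some $G=[s,w]$ has
$$\mu\,\mathsf E[|\xi|;F_G]+\sigma_G\le Cg\mu^2/\lambda .$$

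The disjoint events $F_G$ and $A_w\setminus Q_G$ each force an upcrossing in $G$. Hence $P(F_G)\le g$, and Lemma 1 gives
$$P(F_G)+P(A_w)\le g+q^2+\sigma_G .$$
Finally, $h_I=h_{I_-}+h_{I_+}+g-P(A_w)$. Insert these relations and Lemma 2 into eq. (11). The terms $P(A_w)$ cancel, which removes the double counting. Since $q^2\le g\lambda\le g\mu^2/\lambda$, eq. (10) follows. ∎

Suppose that $\mu_I^2/\lambda_I^2\le\Gamma(\lambda_I)$ whenever $\Delta_I>0$, with $\Gamma$ non-increasing. Iterate eq. (10), stopping when $\Delta\le0$ or $\lambda\le3g$. In the latter case use eq. (9).

Each interval met in this procedure contributes at most $Cg\Gamma(\lambda)$ per unit of its mass. The intervals containing a given time are nested. Their masses lie in $[g,1]$ and decrease at least by the factor $3/2$ at each step. Therefore
$$\Delta_I\le Cg\lambda_I\Sigma,\qquad \Sigma=\sum_{0\le k\le2u^2}\Gamma\big((3/2)^kg\big).$$

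Now consider the whole time interval. If $H\le g$, then $S\le-\ln(1-H)\le(1+g)H$. If $g<H\le u^{-3}$, the last estimate applies directly. If $H>u^{-3}$, cut the interval into pieces with masses in $[u^{-3}/2,u^{-3}]$. Each has $h_I\le(1+2u^2q)\lambda_I$, and Lemma 2 combines them. In all cases
$$S\le(1+Cu^2q+Cq\Sigma)H.\tag{12}$$
The choice $\Gamma=49u^2$ already proves $S\le(1+Cu^4q)H$.

### The optimal prefactor

We improve $\Gamma$ by applying this preliminary bound to conditioned processes.

Take any continuous Gaussian process whose exceedance probabilities are all at most $p\in(0,1]$. Let $b$ be the probability of at least one excursion, and $\sigma=H-b$. For small $p$, the preliminary bound gives
$$b+b^2/2\le S\le\big[1+Cp\ln^3(e/p)\big](b+\sigma).$$
Solving this quadratic inequality, we obtain
$$b\le Cp\ln^3(e/p)+2\sqrt\sigma .\tag{13}$$
After enlarging $C$, this holds for all $p\in(0,1]$.

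**Lemma 4.** *Let $g\le\lambda_I\le u^{-3}$ and $\Delta_I>0$. If $\lambda_I>u^8g$, then $\mu_I\le C\lambda_I$. Otherwise $\mu_I\le C\delta u\lambda_I$, where $\delta=\max\{(g/\lambda_I)^{1/3},u^{-1/2}\}$.*

*Proof.* Fix a unit vector $\theta$ and numbers $\tau\ge0$, $v\in[u,2u]$. Call an interval $G\subset I$ *good* if every $z\in B_G$ with $\theta\cdot z\ge\tau$ has $|z|\ge v$.

Given $\theta\cdot X=\xi\ge\tau$, the exceedance probabilities on a good interval are at most $p=\min(1,e^{(\xi^2-v^2)/2})$. Apply eq. (13) conditionally, multiply by $\xi\phi(\xi)$, and integrate over $\tau\le\xi\le2u$. For the first term use $p\phi(\xi)\le e^{-v^2/2}$ and $\ln(e/p)\le Cu^2$. For the second use the Cauchy–Schwarz inequality. The range $\xi>2u$ contributes at most $\phi(2u)$. We get
$$\mathsf E\big[(\theta\cdot X)^+;B_G\big]\le\tau P(B_G)+Cu^8e^{-v^2/2}+Ce^{-\tau^2/8}\sqrt{\sigma_G}.\tag{14}$$

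Recall that $\sigma_I\le C\mu_I^2$ by eq. (9). For $v=u$, the interval $I$ itself is good. With $\tau$ a large constant, eq. (14) for $\pm\theta$ gives $\mu_I\le C\lambda_I+Cu^8q+\mu_I/2$. This proves the first assertion.

Now let $\lambda_I\le u^8g$, so that $\sigma_I\le Cu^{18}q^2$. Take $\tau=2\delta u$ and $v^2=u^2(1+\delta^2/10)$. Cut $I$ into pieces with masses in $[g,2g]$. Since $\delta^2u^2\ge u$, the left side of eq. (14) is at most $C\delta ug$ for a good piece. For any piece it is at most $Cug$. As $g\le\delta^3\lambda_I$, it suffices to show that at most $6\delta^{-2}$ pieces are not good.

Such a piece contains a time $t$ for which some $z\in A_t$ has $\theta\cdot z\ge2\delta u$ and $|z|<v$. Then $u_t\le v$ and $|z-ue_t|^2\le v^2-u^2$, so that $\theta\cdot e_t\ge\delta$.

If there were more than $6\delta^{-2}$ such pieces, taking every second one would give $k\ge3\delta^{-2}$ such times, separated by masses at least $g$. The sum of their vectors has squared norm at least $k^2\delta^2$. Hence two of them, $s<w$, have $e_s\cdot e_w\ge\delta^2/2$. The point
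$$z=(v+1/u)\,\frac{e_s+e_w}{1+e_s\cdot e_w}$$
has $|z|^2\le2u^2-\delta^2u^2/2+C$. By eq. (4), $P(A_s\cap A_w)\ge cu^{-3}e^{u/4}q^2$.

On $A_s\cap A_w$, however, either one excursion covers $[s,w]$ or there are at least two. Lemma 1 thus gives $P(A_s\cap A_w)\le q^2+2\sigma_I\le Cu^{18}q^2$, a contradiction. ∎

We may now take $\Gamma=C$ for $\lambda>u^8g$, and $\Gamma=Cu^2(g/\lambda)^{2/3}+Cu$ otherwise. Only $O(\ln u)$ terms of $\Sigma$ are of the second kind, so $\Sigma\le Cu^2$. Eq. (12) proves Theorem 1 for $u\ge u_0$.

### Low thresholds

For $u<u_0$ we must show that $S\le CH/u$. Decreasing $u$ if necessary, assume $u\le1$. If $H\le1/2$, then $S\le2H$.

Otherwise, note that the mean number of crossings in both directions is at most $2H$. Cut the time interval into at most $22H$ pieces, on each of which this mean is at most $1/10$. By Royen's inequality it suffices to prove $P(K_I\cap(-K_I))\ge e^{-C/u}$ for each piece.

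If $P(A_t)\le\Psi(1)$ at the start of $I$, then $P(B_I)<0.26$ and the claim holds. If not, $P(A_t)>\Psi(1)-1/10>\Psi(2)$ throughout $I$, so $u_t<2$. Rice's formula then gives
$$\frac1{10}\ge\int_I\phi(u_t)\,\mathsf E|\dot e_t\cdot X-\dot u_t|\,dt\ge\phi(2)\sqrt{2/\pi}\,L_I,$$
whence $L_I\le3$.

We finish with the usual small-ball chaining [15]. Dyadic subdivision by arc length writes each $e_t$ as a sum of links, one from each level $k\ge0$. Level $0$ is the initial vector, and level $k$ has at most $2^k$ links, of length at most $3\cdot2^{-k}$.

Choose $k_0$ with $1/u\le2^{k_0}<2/u$. Require $|l\cdot X|\le\frac u6\,2^{-|k-k_0|/2}$ for each link $l$ of level $k$. Together these conditions imply $|e_t\cdot X|\le u$ on $I$. Minus the logarithm of the probability of one condition is at most $C(1+k_0-k)$ for $k\le k_0$, and at most $C\exp(-c2^{k-k_0})$ for $k>k_0$. The sum over all links is at most $C/u$. Royen's inequality completes the proof of Theorem 1. ∎

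## Noise driven oscillators with fast escape

We now prove Theorem 2. Our examples are smooth and stationary. Each is therefore a stationary solution of the oscillator equation $\ddot x+\gamma\dot x+\omega_0^2x=\eta(t)$ of ref. [1], with the coloured Gaussian force $\eta$ defined by the left side.

We use three standard facts [6].

- *Slepian's inequality.* For centred Gaussian processes with fixed variances, raising the covariances raises the probability of staying below a level.
- *The Borell–Sudakov–Tsirelson inequality.* An almost surely bounded centred Gaussian field with largest variance $\varsigma^2$ exceeds $u$ somewhere with probability at most $\exp[-(1+o(1))u^2/(2\varsigma^2)]$.
- *Moments of zeros.* For a $C^\infty$ stationary Gaussian process of positive variance, the number of zeros in a bounded interval has finite moments of all orders.

### A process without clustering

Let $\chi\ge0$ be a smooth, compactly supported covariance with $\chi(0)=1$, for example the normalised self-convolution of an even bump. Let $Y$ be the centred stationary Gaussian process with covariance
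$$r(t)=(1-t^2)e^{-t^2/2}\chi(\epsilon t).$$
Its spectral density is the convolution of $\omega^2\phi(\omega)$ with a probability density, so it is continuous and strictly positive. We have $r\le0$ for $|t|\ge1$, and $r=0$ for $|t|\ge\ell$ with some $\ell\ge2$.

Suppose that $Y$ has two excursions above $u$ within an interval of length $\sqrt2$. Almost surely there is then a downcrossing $s$ followed by an upcrossing $w$, and
$$V(s,w)=\frac{Y(s)+Y(w)}2+\frac{\dot Y(w)-\dot Y(s)}{8(w-s)}\ge u .$$
With $\tau=w-s$,
$$\operatorname{Var}V\le\frac{1+r(\tau)}2+\frac{r'(\tau)}{4\tau}+\frac{r^{(4)}(0)}{64}.$$
For $\epsilon=0$ and $\tau^2\le2$, the right side equals
$$\frac12-\frac14(1+\tau^2)e^{-\tau^2/2}+\frac{15}{64}\le\frac{31}{64}.$$
Fix $\epsilon>0$ so small that its supremum stays below $1/2$. Two excursions in such an interval then have probability at most $Cq^{2+c}$.

Let $u$ be large, and let $n(u)=\sqrt{-r''(0)}\,q/2\pi$ be the Rice frequency of $Y$. Put $t_0=1/5$, and let $U$ be the event of an upcrossing in $(t,t+t_0)$. The number of these upcrossings is at most one plus the number of zeros of $\dot Y$ there. Hölder's inequality therefore gives
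$$0\le t_0n(u)-P(U)\le Cq^2 .$$

Let $U'$ be the part of $U$ on which $Y\le u$ throughout $[t-\ell,t]$. On $U$, an exceedance in $[t-1,t]$ forces two nearby excursions. The intervals $[t-\ell,t-1]$ and $[t,t+t_0]$ have non-positive cross-covariances. By Slepian's inequality, the probability of exceedances in both is at most the product of the two probabilities, which is at most $Cq^2$. Thus
$$P(U')\ge t_0n(u)-Cq^2 .$$

The event $U'$ is independent of the past before $t-2\ell$, and $U$ is independent of the past before $t-\ell$. With $\mathcal P=e^{-S}$ and $t\ge2\ell$, it follows that
$$\mathcal P(t)-\mathcal P(t+t_0)\ge P(U')\,\mathcal P(t-2\ell)-P(U)\big[\mathcal P(t-2\ell)-\mathcal P(t-\ell)\big].$$
Divide by $\mathcal P(t-2\ell)$ and use $1-e^{-a}\le a$:
$$S(t+t_0)-S(t)+P(U)\big[S(t-\ell)-S(t-2\ell)\big]\ge P(U').$$
Integration over $t$ bounds the escape rate of $Y$ over the level $u$:
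$$\kappa_Y(u)\ge\frac{P(U')}{t_0+\ell P(U)}\ge n(u)-Cq^2 .\tag{15}$$

### Removing the slowest fluctuations

Slow downward fluctuations help a process to survive, so we remove them. Let $\zeta_0$ be the centred stationary Gaussian process with covariance $(\sin t/t)^2$, and put $\zeta(t)=\delta\,\zeta_0(A\delta^2t)$. The spectral density of $\zeta$ is at most $C/A$ and vanishes for $|\omega|>2A\delta^2$.

For a fixed large $A$ and all small $\delta$, this density lies below that of $Y$. We can therefore write $Y=x+\zeta$, where $x$ is a smooth, centred, stationary Gaussian process independent of $\zeta$.

The covariance of $\zeta_0$ is non-negative, and $\zeta_0\le-1$ on a fixed short interval with positive probability. Slepian's inequality gives
$$P(\zeta\le-\delta\text{ on }[0,T])\ge c\,e^{-C\delta^2T}.$$
If $x\le u$ and $\zeta\le-\delta$, then $Y\le u-\delta$. Hence $\kappa_x(u)\ge\kappa_Y(u-\delta)-C\delta^2$. Choose $\delta=c_1uq$ with $c_1$ a small constant. For large $u$, eq. (15) yields
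$$\kappa_x(u)\ge n(u)(1+u\delta/2)-C\delta^2-Cq^2\ge n(u)\,(1+cu^2q).$$

The variances of $x$ and $\dot x$ are smaller than those of $Y$ and $\dot Y$. Since $\varsigma^{-1}e^{-u^2/2\varsigma^2}$ increases in $\varsigma$ for $\varsigma\le1\le u$, the Rice frequency of $x$ is at most $n(u)$. Eq. (2) holds with $x_b=u$. This proves Theorem 2 for all $u$ above some constant $u_2$.

### Low and moderate thresholds

For small $u$ take $x_b=u$ and
$$x(t)=\sqrt{1-u^2}\,(\xi_1\cos t+\xi_2\sin t)+u\,Y(t/u),$$
where $\xi_1,\xi_2$ are standard normal and independent of each other and of $Y$. This process has unit variance and $n_0\le C$.

The sinusoid cancels in $x(t)+x(t+\pi)$, so survival forces $Y(s)+Y(s+\pi/u)\le2$. Put $k=\lfloor\pi/(u\ell)\rfloor$, and sample $Y$ with spacing $\pi/(uk)\ge\ell$. The samples are independent, and each period of the sinusoid contains $k$ disjoint constrained pairs. Therefore
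$$\kappa\ge-\frac{k}{2\pi}\ln\big[1-\Psi(\sqrt2)\big]\ge\frac cu .$$
This proves Theorem 2 for $u$ below some constant $u_1$.

For $u_1\le u\le u_2$, the function $\varepsilon(u)$ is bounded, and the example constructed for the level $u_2$ satisfies eq. (2). It serves after $c$ is decreased. ∎

## Conclusions

Among continuous Gaussian processes whose mean stays at least $u>0$ standard deviations below the threshold, the supremum of $S/H-1$ has exact order $(u^2+u^{-1})e^{-u^2/2}$. We have not evaluated the absolute constants.

At high thresholds the Hertz approximation is thus a one-sided bound, up to a small correction, without any separation of time scales. This covers the transient after a reset, arbitrarily weak friction and Gaussian noise of any colour, provided eq. (2) holds. For a stationary process with $0<n_0<\infty$ and $u\ge1$, integrating $e^{-S}$ shows that the mean FPT is at least $(1-Cu^2e^{-u^2/2})/n_0$.

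The correction cannot be removed, and a subthreshold margin is necessary: the best factor grows like $1/u$ as the mean approaches the threshold.
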